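# The power of statistical tests based on Rényi entropy estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum entropy test for a multivariate Student or Gaussian distribution compares the largest Rényi entropy allowed by the sample covariance with a $k$-nearest neighbour estimate of the entropy. We determine, up to logarithmic factors, the smallest entropy deficit that it detects uniformly over alternatives satisfying a convexity condition. For $N$ observations in dimension $m$ and $\nu\in(2,\infty]$ degrees of freedom, this deficit is $(Nk)^{-1/2}+(k/N)^{4/m}+(k/N)^{1-2/\nu}$. The smallest deficit that any test can detect is $N^{-8/(m+8)}+N^{-(1-2/\nu)}$. These results give the optimal order of $k$, and show that the entropy test of normality can be tuned to be minimax exactly when $4\le m\le 8$. If $k$ is allowed to depend on position, the test becomes minimax for all $\nu$ and all $m\le8$. The same modification is minimax for a range of Pearson type II distributions.

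## 1 Introduction

Many goodness-of-fit tests rest on the fact that the hypothesized distribution maximizes an entropy. The Rényi entropy of a density $f$ on $\mathbb R^m$, and its limit at $q=1$, are

$$H_q(f)=\frac1{1-q}\log\int f^q,\qquad H_1(f)=-\int f\log f. \tag{1}$$

Under a covariance constraint the maximizers are the Student ($q<1$), Gaussian ($q=1$) and Pearson type II ($q>1$) distributions. Following Vasicek (1976) and Goria *et al.* (2005), Cadirci *et al.* (2025) test for these distributions with a statistic $W_{N,k}$, the difference between the maximal entropy and a $k$-nearest neighbour estimate. They prove consistency, but their simulations show low power. How small a departure can this test detect, how should $k$ be chosen, and could another test do better?

We answer these questions for the Student and Gaussian distributions. Up to logarithmic factors, the smallest entropy deficit detected by $W_{N,k}$ is

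$$\delta_{N,k}=(Nk)^{-1/2}+(k/N)^{4/m}+(k/N)^{1-2/\nu}, \tag{2}$$

and the smallest detected by any test is

$$\delta_N^*=N^{-8/(m+8)}+N^{-(1-2/\nu)}. \tag{3}$$

For $m\le8$, the rate (3) is attained by the entropy statistic itself, provided that it uses fewer neighbours in the tails than in the centre.

The estimators are due to Kozachenko and Leonenko (1987) and Leonenko *et al.* (2008). Central limit theorems were obtained by Penrose and Yukich (2013), Berrett *et al.* (2019), and Berrett and Samworth (2023). They describe fluctuations of order $N^{-1/2}$. When $k\to\infty$ under the null hypothesis, these cancel against the fluctuations of the sample covariance, so the power depends on the next order. Recent multivariate entropy tests, such as that of Cadirci and Zografos (2026), are assessed by simulation.

Nearest neighbour tests with fixed $k$ were studied by Bickel and Breiman (1983) and Schilling (1983). On the line, the first term of (2) is familiar from high-order spacings; see Hall (1986) and Song (2002). Bhattacharya (2020) found a related bias effect, with a transition at dimension eight, for two-sample tests.

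The first term of (3) is the rate of Ingster (1987) and Arias-Castro *et al.* (2018) for twice differentiable densities on a cube. For log-concave densities on the line, the corresponding $L^1$ upper bound is due to Diakonikolas *et al.* (2015). Position-dependent smoothing was used for binned tests by Balakrishnan and Wasserman (2019), and for classification by Cannings *et al.* (2020).

Section 2 describes the alternatives. Section 3 analyses the estimator below the scale $N^{-1/2}$. Section 4 contains the main theorems, and Section 5 treats the Pearson type II distribution.

## 2 Maximum entropy principles

Fix $m\ge1$ and $\nu\in(2,\infty]$, and put

$$\beta=1-q=\frac2{m+\nu},\qquad \tau=1-\frac2\nu,\qquad \psi(z)=\frac{z^\beta-1}{\beta},$$

with $\psi=\log$ when $\nu=\infty$. Throughout, $N$ is large and $L=\log N$. The letters $c,C$ denote positive constants depending only on the fixed parameters. We write $x\lesssim y$ for $x\le L^Cy$, and $x\asymp y$ for $cy\le x\le Cy$.

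### 2.1 The entropy deficit

Let $\mathcal K$ be the class of densities with mean $0$ and covariance $I$. The maximizer of $H_q$ over $\mathcal K$ is the Student density $f_0(x)\propto(\nu-2+|x|^2)^{-1/\beta}$, or the standard Gaussian density if $\nu=\infty$ (Johnson and Vignat 2007). The *entropy deficit* of $f\in\mathcal K$ is

$$\Delta(f)=H_q(f_0)-H_q(f).$$

**Definition 1.** For $\nu=\infty$, let $\mathcal C$ be the class of log-concave $f\in\mathcal K$. For $\nu<\infty$, fix $A\ge2$, and let $\mathcal C$ be the class of $f\in\mathcal K$ such that $f^{q-1}:\mathbb R^m\to(0,\infty]$ is convex and $f\le Af_0$.

In both cases $\psi(1/f)$ is convex. This is the shape constraint associated with $H_q$ by Koenker and Mizera (2010). Members of $\mathcal C$ may have kinks, and may jump to zero. Log-concave members of $\mathcal K$ satisfy

$$c\,\mathbf 1\{|x|\le c\}\le f(x)\le Ce^{-c|x|} \tag{4}$$

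(Kim and Samworth 2016). Hence they belong to $\mathcal C$ for finite $\nu$ too, once $A$ is large enough.

Let $G_0=\int f_0^q$ and $\kappa(z)=1-z-z\psi(1/z)$, and define

$$J(f)=\int f_0^q\,\kappa(f/f_0),\qquad \mathcal H(f)=\int f_0^q\big(\sqrt{f/f_0}-1\big)^2 .$$

Since $\psi(1/f_0)$ is quadratic, $J(f)=-G_0\psi(e^{-\Delta(f)})$ on $\mathcal K$. The ratio $\kappa(z)/(\sqrt z-1)^2$ is at least $c$. It is at most $C$ if $\nu<\infty$, and at most $C(1+\log_+z)$ if $\nu=\infty$. Members of $\mathcal C$ are uniformly bounded, so their deficits are bounded. Using (4) when $\nu=\infty$, we obtain

$$\Delta(f)\asymp J(f)\lesssim \mathcal H(f)+N^{-1}\qquad(f\in\mathcal C). \tag{5}$$

### 2.2 Localization

Let $\ell(x)=1+|x|$ if $\nu<\infty$, and $\ell(x)=1/(1+|x|)$ if $\nu=\infty$. Take a Whitney covering of $\mathbb R^m$ by balls $B_j=B(x_j,\ell_j)$, with $\ell_j=\ell(x_j)/20$, whose fivefold enlargements have bounded overlap. Let $\chi_j$ be an associated smooth partition of unity, with $\chi_j$ supported in $B_j$. Put

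$$n_j=Nf_0(x_j)\ell_j^m,\qquad w_j=f_0(x_j)^q\ell_j^m .$$

The form of $f_0$ gives, for $n\ge1$,

$$w_j\asymp(n_j/N)^\tau,\qquad \#\{j:n_j\ge1\}\lesssim1,\qquad \sum_{n_j\le n}w_j\lesssim(n/N)^\tau. \tag{6}$$

Let $J_j$ and $\mathcal H_j$ denote the integrals $J$ and $\mathcal H$ with the weight $\chi_j$ inserted.

In the *local coordinates* $x=x_j+\ell_jy$ we write

$$g(y)=\frac{f(x)}{f_0(x_j)},\qquad g_0(y)=\frac{f_0(x)}{f_0(x_j)},\qquad v=g-g_0,\qquad \chi(y)=\chi_j(x).$$

On $B(0,5)$, each derivative of $\chi$, $g_0$ and $1/g_0$ is bounded uniformly in $j$. Let $\|v\|$ be the norm in $L^2(B(0,3))$. We call $j$ *good* if $|v|\le g_0/2$ on $B(0,3)$, and *bad* otherwise.

**Lemma 2.** Let $f\in\mathcal C$.

1. There are a fixed finite family of cubes $Q\subset B(0,4)$ and a constant $c_*>0$ such that, for every bad $j$, one of the cubes has $|\int_Qv|>c_*$. Consequently
$$\sum_{j\text{ bad}}w_j+\sum_{j\text{ good}}w_j\|v\|^2\le C\mathcal H(f). \tag{7}$$
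2. If $j$ is good and $r\le1/4$, the function $y\mapsto\sup_{B(y,r)}|\nabla v|$ has norm at most $C(\|v\|/r+r)$ in $L^2(B(0,2))$.

*Proof.* Put $p=\psi(1/g)$, which is convex, and $p_0=\psi(1/g_0)$.

(1) Take a grid of small side $h$, and let $c_*=h^{m+1}$. Suppose that $|\int_Qv|\le c_*$ for all its cubes. Then every cube contains a point where $v\ge-h$ and a point where $v\le h$.

Each point of $B(0,7/2)$ lies in the convex hull of points of the first kind within distance $Ch$ of it. Hence $p\le p_0+Ch$ there. A point of the second kind near the origin now bounds $p$ from below, so $p$ is $C$-Lipschitz on $B(0,13/4)$. Using all points of the second kind, we get $p\ge p_0-Ch$ on $B(0,3)$. Thus $j$ is good if $h$ is small.

It follows that a bad $j$ has $\int_{B(0,4)}(\sqrt g-\sqrt{g_0})^2\ge c$. Bounded overlap gives (7).

(2) A convex function $\Phi$ satisfies
$$\sup_{B(y,r)}(|\Phi|+r|\nabla\Phi|)\le Cr^{-m}\int_{B(y,2r)}|\Phi|$$
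(Evans and Gariepy 1992, §6.3). Apply this to $\Phi=p-p_0+C|\cdot-y|^2$. Then use $|v|\asymp|p-p_0|$, the chain rule, and the boundedness of local averaging on $L^2$. ∎

## 3 Statistical estimation of Rényi entropy

Let $X_1,\dots,X_N$ be independent with density $f$. Let $\rho_{k,i}$ be the distance from $X_i$ to its $k$th nearest neighbour, and $V_m$ the volume of the unit ball. Put

$$\zeta_{k,i}=(N-1)C_kV_m\rho_{k,i}^m,\qquad C_k=\big[\Gamma(k)/\Gamma(k+\beta)\big]^{1/\beta},$$

taking the limit when $\beta=0$. Given integers $k_j$, define $\hat H$ by

$$\psi(e^{\hat H})=\frac1N\sum_{i=1}^N\sum_j\chi_j(X_i)\,\psi(\zeta_{k_j,i}). \tag{8}$$

We use two choices of $k_j$.

- The *constant choice* is $k_j=k$, where $1\le k=k_N\le N^{1-c_0}$ for a fixed $c_0>0$. Then $\hat H$ is the usual nearest neighbour estimator, and we put $\delta=\delta_{N,k}$.
- The *local choice*, for $m\le8$, is
$$k_j=\big\lceil n_j^{(8-m)/(8+m)}+L^3\big\rceil. \tag{9}$$
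In this case we put $\delta=\delta_N^*$.

Let $T=\sum_jT_j$, where

$$T_j=\int\chi_jf_0^q-\frac1N\sum_i\chi_j(X_i)f_0(X_i)^{-\beta}\big[1+\psi\big(f_0(X_i)\zeta_{k_j,i}\big)\big]. \tag{10}$$

With $S=\frac12(N^{-1}\sum_i|X_i|^2-m)$, substituting the formula for $f_0$ gives

$$T=G_0\big[S-\psi(e^{\hat H-H_q(f_0)})\big]. \tag{11}$$

**Theorem 3.** For either choice there are numbers $\mu_N$, with $|\mu_N|\lesssim\sqrt\delta$, such that the following hold with probability tending to one.

1. If $f=f_0$, then $|T-\mu_N|\lesssim\delta$.
2. Uniformly over $f\in\mathcal C$, $\;T\ge\mu_N+c\mathcal H(f)-L^C\delta$.

Put $\varepsilon_j=(k_j/n_j)^{1/m}$. Call $j$ *resolved* if $\varepsilon_j\le L^{-b}$, where $b$ is a sufficiently large constant. By (6),

$$\sum_{\text{resolved}}w_j\big[(n_jk_j)^{-1/2}+\varepsilon_j^4\big]+\sum_{\text{unresolved}}w_j\lesssim\delta. \tag{12}$$

Indeed, up to logarithms each term of the first sum is a power of $n_j$, so it is largest at one end of the range.

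In the next two subsections we fix a resolved $j$, drop the index where convenient, and use local coordinates. We assume only that $j$ is good and that $v$ is Lipschitz on $B(0,5/2)$. The exponents hidden in $\lesssim$ there do not depend on $b$. An event is *overwhelming* if it has probability $1-O(N^{-6})$.

### 3.1 The mean

Put $z_i=f_0(x_j)\zeta_{k,i}$. With overwhelming probability, $z_i\in[N^{-10},L^2]$ for all $X_i\in B_j$. Let $T_j'$ be $T_j$ with each $z_i$ clipped to this interval. Then

$$T_j'=w\Big(\int\chi g_0^q-\frac Fn\Big),\qquad F=\sum_i\chi(X_i)g_0(X_i)^{-\beta}\big[1+\psi(g_0(X_i)z_i)\big].$$

Each summand of $F$ is $\lesssim1$ in absolute value, and depends only on the points within distance $L^3\varepsilon$. Let
$$\omega(y)=\varepsilon\sup_{B(y,L^3\varepsilon)}|\nabla v|,$$
and let $\|\omega\|$ be its norm in $L^2(B(0,2))$.

**Lemma 4.** We have $|\mathbb E_{f_0}T'_j|\lesssim w(\varepsilon^2+N^{-1})$, and

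$$|\mathbb E_fT_j'-\mathbb E_{f_0}T_j'-J_j|\lesssim w\big[(\varepsilon^2+\|\omega\|)(\varepsilon^2+\|\omega\|+\|v\|)+N^{-1}\big].$$

*Proof.* Given $X_i=y$, the probability content $U$ of the $k$-nearest neighbour ball has the Beta$(k,N-k)$ distribution. Put $Z=(N-1)C_kU$, so that $\mathbb E\psi(Z)=O(1/N)$. Then $z_i=Z/\bar g(y)$, where $\bar g(y)$ is the average of $g$ over the ball about $y$ of content $U$. The identity $\psi(Z/\bar g)=\psi(Z)+Z^\beta\psi(1/\bar g)$ gives

$$\mathbb E_fT'_j=J_j-w\,\mathbb E[Z^\beta\mathcal B_U(g)]+O(w/N),\qquad \mathcal B_U(g)=\int\chi g\,[\psi(1/\bar g)-\psi(1/g)]. \tag{13}$$

Here the expectation is restricted to an overwhelming range of $U$ on which clipping is inactive.

Fix $U$ in this range. Let $\mathcal A_r$ denote averaging over a ball of radius $r$, and put $r_0(y)=(NU/(nV_mg_0(y)))^{1/m}\lesssim\varepsilon$. For $r\asymp r_0$,
$$|\mathcal A_rg-g|+|r\,\partial_r\mathcal A_rg|\lesssim\varepsilon^2+\omega .$$
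The true radius is $r=r_0(g_0/\bar g)^{1/m}$, so $|r/r_0-1|\lesssim\varepsilon^2+\omega+|v|$. Taylor's formula now shows that
$$\big|g[\psi(1/\bar g)-\psi(1/g)]+g_0^{-\beta}(\mathcal A_{r_0}g-g)\big|\lesssim(\varepsilon^2+\omega)(\varepsilon^2+\omega+|v|).$$

Write $\mathcal A_{r_0}g(y)=\mathbb Eg(y+r_0(y)\xi)$, with $\xi$ uniform on the unit ball, and substitute $y'=y+r_0(y)\xi$. The first-order term is linear in $\xi$ and has mean zero. Hence
$$\int\chi g_0^{-\beta}(\mathcal A_{r_0}g-g)=\int g\lambda,$$
where $\lambda$ is supported in $B(0,2)$, does not depend on $g$, and satisfies $|\lambda|\lesssim\varepsilon^2$. Apply these estimates to $g$ and to $g_0$. ∎

### 3.2 The variance

Let $\mathsf D_xF$ be the change in a functional $F$ when a point is added at $x$, all constants being kept fixed. We shall show that the new point's own term almost cancels its effect on its neighbours. The following lemma controls that effect.

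**Lemma 5.** Let $L^3\le k\le N$. Let $\Pi$ be a Poisson process on $\mathbb R^m$ whose intensity measure $\mu$ has density $\asymp k$. For $x\in\Pi$, let $\sigma_x$ be the $\mu$-measure of the shell between the $(k-1)$th and $k$th neighbours of $x$. If $|a|\le1$ and $a$ vanishes outside the unit ball, then
$$\mathbb E\Big(\sum_{x\in\Pi}a(x)\sigma_x-\int a\,d\mu\Big)^2\lesssim k .$$

*Proof.* Let $B_{x,y}$ be the open ball with centre $x$ and radius $|x-y|$, and put
$$u(y)=\sum_{x\in\Pi}a(x)\mathbf 1\{\Pi(B_{x,y})=k\}.$$
The indicator says that $y$, if added, would be the $k$th neighbour of $x$. Hence $\int u\,d\mu=\sum a(x)\sigma_x$. On the other hand, summing $u(y)$ over $y\in\Pi$, each time with $y$ removed, gives $\sum a(x)$.

Thus $\sum a(x)(1-\sigma_x)$ is the Skorokhod integral of $u$. By the isometry formula (Last 2016), its second moment is
$$\mathbb E\int u^2\,d\mu+\mathbb E\iint\mathsf D_zu(y)\,\mathsf D_yu(z)\,\mu(dy)\mu(dz).$$
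Since $\operatorname{Var}\sum a(x)\le Ck$, it suffices to bound this expression. A ball of radius $r\notin[c,C]$ contains $k+O(1)$ points with probability at most $e^{-ck(1+r^m)}$. Such balls may be discarded, so all integrals run over sets of measure $O(k)$.

*Terms that need no cancellation.* When a ball grows continuously, the measure swept out while its count equals a given integer is standard exponential. This applies to $B_{x,y}$ when $x$ is fixed. It also applies when $y$ is fixed and $x$ moves along a ray from $y$.

In polar coordinates, it follows that the $\mu$-integral of $\mathbf 1\{\Pi(B_{x,y})=l\}$, over either $x$ or $y$, has second moment at most $C$. By the Mecke formula, so does
$$M_l(y)=\#\{x\in\Pi:\Pi(B_{x,y})=l\}.$$
In particular $\mathbb E\int u^2d\mu\le Ck$.

Next, $\mathsf D_zu(y)=P(z,y)+Q(z,y)$, where
$$P(z,y)=a(z)\mathbf 1\{\Pi(B_{z,y})=k-1\},\qquad Q(z,y)=\sum_{x\in\Pi}a(x)\mathbf 1\{z\in B_{x,y}\}\,d_k(\Pi(B_{x,y})),$$
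and $d_l(i)=\mathbf 1\{i=l-1\}-\mathbf 1\{i=l\}$. We have $|\mathsf D_yu(z)|\le1+M_k(z)+M_{k-1}(z)$. Integrating first over $y$ and using the Cauchy–Schwarz inequality, we find that the terms containing $P(z,y)$ contribute $O(k)$. The same holds for $P(y,z)$, by symmetry.

*The remaining term.* In the double sum $Q(z,y)Q(y,z)$ the diagonal vanishes, because $z\in B_{x,y}$ and $y\in B_{x,z}$ are incompatible. By the Mecke formula, we must bound the integral over $x,x',y,z$ of
$$\big|\mathbb E\,d_l(\Pi(B))\,d_{l'}(\Pi(B'))\big|,\qquad B=B_{x,y},\quad B'=B_{x',z},\quad l,l'\in\{k-2,k-1\}.$$
For fixed $x,x'$, the integral over $y,z$ is at most $C$, by the exponential property above.

Suppose that $|x-x'|\ge L^3/k$. Let $Y,Y'$ be the counts in $B\setminus B'$ and $B'\setminus B$, with means $\lambda,\lambda'$. Then $\lambda+\lambda'\ge ck|x-x'|\ge cL^3$. The product vanishes unless $|Y-Y'|\le2$. This has probability at most $e^{-cL^3}$ unless $1/4\le\lambda/\lambda'\le4$.

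In the latter case, the Poisson identity $\mathbb E[Y\phi(Y)]=\lambda\mathbb E\phi(Y+1)$ gives
$$\mathbb E\,d_l(\Pi(B))\,d_{l'}(\Pi(B'))=\mathbb E\Big[\mathbf 1\{\Pi(B)=l,\ \Pi(B')=l'\}\Big(\frac Y\lambda-1\Big)\Big(\frac{Y'}{\lambda'}-1\Big)\Big].$$
Outside an event of probability $e^{-cL^2}$, the product of the last two factors is at most $CL^2/(k|x-x'|)$ in absolute value.

The integral over $y,z$ is therefore at most $C\min\{1,L^3/(k|x-x'|)\}$ in all cases. Integrating over $x,x'$ gives $O(kL^4)$. ∎

**Lemma 6.** We have $\operatorname{Var}_fT_j'\lesssim w^2n^{-1}\big(k^{-1}+\varepsilon^4+\|v\|^2+\|\omega\|^2\big)$.

*Proof.* A point is among the $k$ nearest neighbours of at most $Ck$ others (Bickel and Breiman 1983). With overwhelming probability, all relevant shells between consecutive neighbours have intensity measure at most $L^2$. If $k\ge L^3$, each affected term of $F$ then changes by $\lesssim1/k$. Thus, for all $k$,

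$$|\mathsf D_xF|\lesssim k\ \text{ always},\qquad |\mathsf D_xF|\lesssim1\ \text{ with overwhelming probability}. \tag{14}$$

Put $\gamma=Lk^{-1/2}+\varepsilon^2+\sup_{B(x,C\varepsilon)}|v|$, and note that the supremum is at most $|v(x)|+C\omega(x)$. By the Efron–Stein inequality, it suffices to prove that $\mathbb E(\mathsf D_xF)^2\lesssim\gamma^2$ for $x\in B(0,2)$. By (14) we may assume that $k\ge L^3$ and that $\gamma$ is small.

On a set of probability at most $1/2$, the law of the sample is bounded by a constant times the corresponding Poisson law. Since $\mathsf D_xF$ is local, we may work with a Poisson process of intensity $ng$, extended by a constant outside $B(0,3)$.

Let $r(y)=\varepsilon(V_mg_0(y))^{-1/m}$. Near $x$, the averages of $g$ over balls and spheres of radius $O(\varepsilon)$ about $y$ equal $g_0(y)(1+O(\gamma))$. Hence, with overwhelming probability, the $(k-1)$th and $k$th neighbour distances of all nearby points $y$, including $x$, are $r(y)(1+O(\gamma))$. In particular, the term of $x$ itself is $\chi g_0^{-\beta}(x)+O(\gamma)$.

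If $x$ lies inside the $(k-1)$-neighbour ball of $y$, the term of $y$ decreases by
$$k^{-1}\chi g_0^{-\beta}(y)\,\sigma_y\,(1+O(\gamma)).$$
It decreases by less if $x$ lies in the next shell, and is unchanged otherwise. Up to factors $1+O(\gamma)$, the total decrease therefore lies between the sums of $k^{-1}\chi g_0^{-\beta}(y)\sigma_y$ over the two deterministic sets
$$E^\pm=\{y:|y-x|\le(1\pm C\gamma)r(y)\}.$$

By Lemma 5, rescaled, these sums are within $L^2$-distance $\lesssim k^{-1/2}$ of
$$\frac nk\int_{E^\pm}\chi g_0^{-\beta}g=\chi g_0^{-\beta}(x)+O(\gamma).$$
To verify the equality, use polar coordinates about $x$. The boundary of $E^\pm$ in direction $e$ has radius $r(x)(1+\langle\nabla r(x),e\rangle+O(\gamma))$, and all terms of order $\varepsilon$ are odd in $e$. The leading terms of $\mathsf D_xF$ therefore cancel. ∎

### 3.3 Proof of Theorem 3

Let $\mu_N$ be the sum of $\mathbb E_{f_0}T'_j$ over resolved $j$. Lemma 4, (12) and the Cauchy–Schwarz inequality give $|\mu_N|\lesssim\sqrt\delta$. Also $|\mathbb E_{f_0}T'_j|\le w_j/L$ if $b$ is large.

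We work on an event whose probability tends to one uniformly over $\mathcal C$. On this event:

- half the sample lies in $B(0,2\sqrt m)$;
- clipping is inactive for all good resolved $j$;
- all the variables $Z$ from the proof of Lemma 4 exceed $N^{-10}$;
- if $\nu=\infty$, all $|X_i|\le L^2$.

*Step 1: good resolved balls.* Lemma 2(2), with $r=K\varepsilon$, gives $\|\omega\|\le C(\|v\|/K+K\varepsilon^2)$. Take for $K$ a sufficiently large power of $L$. Lemmas 4 and 6 yield

$$\mathbb E_f|T'_j-\mathbb E_{f_0}T'_j-J_j|\le w_j\|v\|^2/L+L^Cw_j\big[(n_jk_j)^{-1/2}+\varepsilon_j^4\big]. \tag{15}$$

*Step 2: a bound for every ball.* We use the packing bound for nearest neighbour graphs (cf. Yukich 1998). The open balls $B(X_i,\rho_{k,i}/2)$ cover each point at most $k$ times. Moreover $\rho_{k_j,i}\le|X_i|+2\sqrt m\lesssim\ell_j$ for $X_i\in B_j$. Hence, for a constant $b_0$,

$$\sum_{X_i\in B_j}f_0(X_i)\zeta_{k_j,i}\le L^{b_0}n_j. \tag{16}$$

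By concavity, $\psi(z)\le\psi(K)+K^{-q}z$ for every $K>0$. Since $\beta<1$, there is a constant $K$ with $1+\psi(K)<0$. Therefore

$$T_j\ge c\hat M_j-CL^{b_0}w_j,\qquad \hat M_j=\frac1N\sum_i\chi_j(X_i)f_0(X_i)^{-\beta}. \tag{17}$$

The mean $M_j$ of $\hat M_j$ satisfies $\mathcal H_j\le M_j+Cw_j$. Chebyshev's inequality gives
$$\mathbb E(M_j/2-\hat M_j)_+\le C\min(M_j,w_j/n_j).$$
These errors sum to $\lesssim N^{-\tau}$, by (6) together with $f\le Af_0$ or (4). We use (17) for all unresolved $j$.

We also use (17) for the resolved $j$ with $\sup_{B(0,2)}g>L^{b_1}$, where $b_1=b_0+2m+2$. Call these *overfull*; they occur only if $\nu=\infty$. By log-concavity and (4),
$$f((1-L^{-2})x+L^{-2}x')\ge cf(x)\qquad(|x'|\le c).$$
Resolved balls have $|x_j|\le C\sqrt L$, so an overfull $j$ has $\int_{B(0,4)}g\ge cL^{b_1-2m}$. Consequently the sum of $L^{b_0}w_j$ over overfull $j$ is at most $\mathcal H/L$.

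*Step 3: the remaining bad resolved balls.* We claim that $T_j\ge J_j$, up to an error of mean at most $w_j/L$.

Let $\gamma$ be a sufficiently large negative power of $L$, chosen before $b$. Call $y\in B(0,1)$ *regular* if $g(y)\ge\gamma$ and $g$ oscillates by at most $\gamma^2$ on $B(y,\sqrt\varepsilon)$. The superlevel sets of $g$ at multiples of $\gamma^2/2$ are convex, and there are $\lesssim\gamma^{-2}$ of them. The oscillation condition therefore fails on a set of volume $\lesssim\gamma^{-2}\sqrt\varepsilon$.

For large $b$, the irregular points thus have $g$-mass $O(\gamma)$. They contribute $\lesssim\gamma^q$ to $\int g\,|1+\psi(g_0/g)|$. By (16) and the concavity bound with $K=1/\gamma$, the irregular sample points contribute to $F/n$, before clipping, at most a quantity of mean $\lesssim\gamma^q$.

At regular sample points, $z_i=(1+O(\gamma))Z_i/g(X_i)$ with overwhelming probability. Up to an error of mean $\lesssim\gamma$, their contribution to $F/n$ is
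$$\frac1n\sum\chi g_0^{-\beta}[1+\psi(g_0/g)](X_i)+\frac1n\sum\chi g^{-\beta}(X_i)\,\psi(Z_i).$$

The first sum has independent terms, the required mean, and standard deviation $\lesssim\gamma^{-1}n^{-1/2}$. The second has mean $\lesssim1/N$ in absolute value. If $k\ge n^{1/4}$, its $L^1$ norm is $\lesssim k^{-1/2}$.

If $k<n^{1/4}$, clip the $Z_i$ as in Section 3.1. Adding a point changes at most $Ck$ terms, and changes none unless the point lies in $B(0,2)$. The Efron–Stein inequality then gives standard deviation $\lesssim\gamma^{-1}kn^{-1/2}$. Since $n\ge L^{bm}$, the claim follows for large $b$.

*Step 4: summation.* We have $J_j\ge c\mathcal H_j$. By Steps 1–3, (7) and (12),
$$T-\mu_N\ge c\mathcal H-Y,\qquad Y\ge0,\quad \mathbb EY\le C\mathcal H/L+L^C\delta.$$
Markov's inequality proves statement 2.

If $f=f_0$, every $j$ is good and (15) applies with $v=0$. For unresolved $j$ we have $-\psi(f_0\zeta)\lesssim1$ on our event. Together with (17), this gives $|T_j|\lesssim w_j+\hat M_j$. Since $M_j\le Cw_j$, statement 1 follows. ∎

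## 4 Hypothesis tests

Let $\hat C_N$ be the sample covariance matrix, and put

$$W=H_q(f_0)+\tfrac12\log\det\hat C_N-\hat H. \tag{18}$$

For the constant choice this is the statistic $W_{N,k}$ of Cadirci *et al.* (2025). For the local choice we call it $W_N^{\rm loc}$. Fix $\alpha\in(0,1)$. The test rejects $f=f_0$ when $W$ exceeds its null $(1-\alpha)$-quantile $w_\alpha$.

**Definition 7.** A sequence of level $\alpha$ tests has *detection boundary* $\delta_N$ if, for some constant $C$,

- (a) its power tends to one uniformly over $\{f\in\mathcal C:\Delta(f)\ge L^C\delta_N\}$;
- (b) there are $f_N\in\mathcal C$ with $\Delta(f_N)\ge L^{-C}\delta_N$ at which its power is at most $\alpha+o(1)$.

**Theorem 8.** For all $m\ge1$, $\nu\in(2,\infty]$ and $1\le k=k_N\le N^{1-c_0}$, the test based on $W_{N,k}$ has detection boundary $\delta_{N,k}$.

**Theorem 9.** Every sequence of level $\alpha$ tests satisfies (b) with $\delta_N=\delta_N^*$. In every dimension, some sequence of tests has detection boundary $\delta_N^*$. If $m\le8$, the test based on $W_N^{\rm loc}$ has this boundary.

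Minimizing (2) over $k$ and comparing the result with (3) gives the following.

**Corollary 10.** Let $\theta=\min(4/m,\tau)$.

1. If $\theta\le1/2$, fixed $k$ is optimal for $W_{N,k}$, and the boundary is $N^{-\theta}$.
2. If $\theta>1/2$, fixed $k$ gives the boundary $N^{-1/2}$. The optimal order is $k=N^{(2\theta-1)/(2\theta+1)}$, which gives $N^{-2\theta/(2\theta+1)}$.
3. Some choice of $k$ makes $W_{N,k}$ minimax if and only if $\tau\le\min(1/2,4/m)$ or $1/2\le4/m\le\tau$. For the Gaussian distribution this means $4\le m\le8$.

Table 1: Exponents $e$ of the detection boundary $N^{-e}$ for $m\le3$.

| $\nu$ | fixed $k$ | optimal $k$ | $W_{N,k}$ with optimal $k$ | $W_N^{\rm loc}$ for $m=1,2,3$ |
|---|---|---|---|---|
| 3 | 1/3 | fixed | 1/3 | 1/3, 1/3, 1/3 |
| 5 | 1/2 | $N^{1/11}$ | 6/11 | 3/5, 3/5, 3/5 |
| 10 | 1/2 | $N^{3/13}$ | 8/13 | 4/5, 4/5, 8/11 |
| $\infty$ | 1/2 | $N^{1/3}$ | 2/3 | 8/9, 4/5, 8/11 |

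**Remark 11.** The statistic $W_{N,k}$ is invariant under translations and dilations. Theorem 8 therefore holds when the location and a common scale are unknown.

### 4.1 Power above the boundary

Put $R=\frac12\log\det\hat C_N-S$. Expand the determinant, and apply Chebyshev's inequality to the sample moments after truncating at radius $L^2N^{1/\nu}$. With probability tending to one, uniformly over $\mathcal C$, we obtain
$$S^2+|R|\lesssim N^{-1}+N^{-2\tau}\le N^{-c}\delta.$$

Let $\Lambda(z)=\log\psi^{-1}(z)$. By (11), $W=R+S-\Lambda(S-T/G_0)$, which is increasing in $T$. If $|T|\lesssim\sqrt\delta$, then

$$W=-\Lambda(-T/G_0)+O(N^{-c}\delta). \tag{19}$$

Since $\Lambda'(0)=1$, we obtain the following *comparison rule*. Suppose that one sample has $|T|\lesssim\sqrt\delta$, and that the value of $T$ for a second sample differs from it by at least $L^{-C}\delta$. Then, with probability tending to one, the two values of $W$ are ordered in the same way as those of $T$.

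Take independent samples from $f_0$ and from $f\in\mathcal C$, where $\Delta(f)\ge L^C\delta$ and $C$ is large. Denote their statistics by $W$ and $W'$. By (5), Theorem 3 and the comparison rule,
$$\alpha\,\mathbb P(W'\le w_\alpha)\le\mathbb P(W'\le W)\to0.$$
This proves (a) for $W_{N,k}$ and for $W_N^{\rm loc}$.

### 4.2 Proof of Theorem 9

*Lower bound.* Let $\varphi\ne0$ be smooth, supported in the unit ball, and orthogonal to all polynomials of degree at most two. Following Ingster (1987), place $\asymp r^{-m}$ disjoint balls $B(y_l,r)$ in the unit ball, and put

$$f_e(x)=f_0(x)+t\sum_le_l\,\varphi\big((x-y_l)/r\big),\qquad e_l=\pm1. \tag{20}$$

For small $t$ we have $f_e\in\mathcal K$ and $\Delta(f_e)\asymp J(f_e)\asymp t^2$. Let the signs be independent and uniform, and put $a_l=t^2\int\varphi((x-y_l)/r)^2f_0(x)^{-1}dx$. The $\chi^2$-divergence between the resulting mixture of samples and the null sample is

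$$\mathbb E\Big(1+\sum_le_la_l\Big)^N-1\le\exp(CN^2t^4r^m)-1. \tag{21}$$

If this tends to zero, every level $\alpha$ test has average power at most $\alpha+o(1)$.

The function $\psi(1/f_0)$ is strongly convex, so $f_e\in\mathcal C$ when $t=cr^2$. Taking $r=N^{-2/(m+8)}/L$ gives the first term of (3).

The second term matters only if $\nu<\infty$. Choose $j$ with $n_j\asymp1/L$, and take $v=c\varphi$ in its local coordinates. The Hessian of $\psi(1/g_0)$ is bounded below uniformly in $j$, so the resulting density lies in $\mathcal C$. Its deficit is $\asymp w_j\asymp(NL)^{-\tau}$. With probability tending to one, no observation falls in $B_j$. This proves (b).

*A test for every dimension.* Call $j$ *large* if $n_j\ge L^b$. For such $j$, cover $B(0,1)$ by a grid of side $r_j=n_j^{-2/(m+8)}$, and let $Pv$ be the histogram of $v$ on these cells. Let $\hat Q_j$ be the unbiased U-statistic for $\|Pv\|^2$ formed from cell indicators centred at their null means. For good $j$, the Hoeffding decomposition gives
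$$\operatorname{Var}\hat Q_j\le C(n_j^{-2}r_j^{-m}+\|v\|^2/n_j)=C(r_j^8+\|v\|^2/n_j).$$

With $b'$ sufficiently large, reject in any of the following cases:

1. For some large $j$, the count in a cube of Lemma 2(1) differs from its null mean by more than $c_*n_j/2$.
2. The sum of $\chi_j(X_i)$ over all $i$ and all remaining $j$ exceeds $L^{b'}$.
3. The sum of $w_j\hat Q_j$ over large $j$ exceeds $L^{b'}\delta_N^*$.

By (6), the null rejection probability tends to zero.

Suppose now that $\mathcal H\ge L^C\delta_N^*$ with $C$ large. If some large $j$ is bad, the first rule rejects with probability tending to one. So does the second, if its sum has mean above $2L^{b'}$. Otherwise the remaining $j$ contribute $\lesssim N^{-\tau}$ to $\mathcal H$.

By Lemma 2(2), with radius $Lr_j$, the histogram error is at most $C(\|v\|/L+Lr_j^2)$ in $L^2$. Hence (7) gives $\sum w_j\|Pv\|^2\ge c\mathcal H$. The third rule then rejects with probability tending to one, by Chebyshev's inequality. In view of (5), this completes the proof. ∎

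### 4.3 Proof of Theorem 8

It remains to prove (b). Put $s=(Nk)^{-1/2}$ and $h=(k/N)^{1/m}$, and fix a sufficiently large constant $B$. We distinguish four cases, passing to subsequences where necessary.

**Case 1: $(k/N)^\tau\ge L^{-B}\max(s,h^4)$.** We show that removing the extreme tail lowers the statistic.

Let $n'=k/L^{b_2}$, with $b_2$ large. If $n'\le L^3$, then $\delta\lesssim N^{-\tau}$ and Theorem 9 applies. Otherwise choose $r_*$ with $N\mathbb P_{f_0}(|X|>r_*)=n'$, and let $f$ be $f_0$ conditioned on $|X|\le r_*$.

The covariance of $f$ is $\sigma^2I$, with $|\sigma^2-1|\lesssim(n'/N)^\tau$. Its standardization belongs to $\mathcal C$ and vanishes outside $B(0,r_*/\sigma)$. Since $\kappa(0)=1$, the deficit is at least $c(n'/N)^\tau$. By scale invariance we may sample from $f$ itself. The comparison rule remains valid, because $(\sigma^2-1)^2\le N^{-c}\delta$.

Start with a null sample, and draw $\lceil3n'\rceil$ further null points. Replace the observations outside $B(0,r_*)$ by the first further points that lie inside. With probability tending to one, there are enough of these and about $n'$ replacements are made. This couples the null sample with a sample from $f$. The quantity $NT$ changes in three ways.

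*Deleted points.* These have $\rho_{k,i}\le C|X_i|$, so $f_0\zeta\lesssim n'/k$. Thus $f_0\zeta\le1/L$ for large $b_2$. Each of them had contributed at least
$$-f_0(r_*)^{-\beta}[1+\psi(1/L)],$$
where $f_0(r_*)$ is the value at radius $r_*$. This quantity tends to infinity and is at least $c(n'/N)^{\tau-1}$.

*Inserted points.* With overwhelming probability all $\zeta\ge c$. An inserted point $x$ then contributes at most $C(1+|x|^2)$, for a total of $O_P(n')$.

*Retained points.* Let $U$ be the $f_0$-content of the original neighbour ball of $y$. Let $U'$ be its content after all further points are added and none deleted. The Beta laws give $\mathbb E[\log(U/U')\mid y]\le Cn'/N$.

For a ball $B(y,r)$ of small content $P(r)$, we have
$$P(r)\ge cf_0(y)r^m,\qquad rP'(r)\ge cP(r).$$
These are clear if the ball contains the origin, since then $r$ is small. Otherwise a fixed fraction of the ball is nearer the origin than $y$, which gives the first bound. For the second, dilate the ball by $1+u$ about its point farthest from the origin. The image lies in $B(y,(1+2u)r)$, and to first order in $u$ no point moves away from the origin. Hence $2rP'(r)\ge mP(r)$.

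It follows that, with overwhelming probability, the term of $y$ increases by at most $Cf_0(y)^{-\beta}\log(U/U')$. The total increase is $O_P(n')$.

Altogether $T$ decreases by at least $c(n'/N)^\tau$, with probability tending to one. By the comparison rule, the power is at most $\alpha+o(1)$.

In the remaining cases we assume that $\max(s,h^4)>L^B(k/N)^\tau$.

**Case 2: $L^{-B}s\le h^4\le L^Bs$.** Since $s^8h^{4m}=N^{-8}$, we have $\delta\lesssim N^{-8/(m+8)}$. Theorem 9 applies.

In the last two cases we perturb $f_0$ within the unit ball, and couple samples so that they agree outside it. With overwhelming probability, neighbour balls meeting the unit ball have radius $o(1)$. Thus only a fixed finite set of the $T_j$ can change, and these have $w_j\asymp1$, $n_j\asymp N$ and $\varepsilon_j\asymp h$.

Let $T'$ be the sum of their clipped versions. The densities used below lie in $\mathcal K$ and are bounded by $2f_0$. By Lemmas 4 and 6 and Theorem 3(1), they give $|T|\lesssim\sqrt\delta$ with probability tending to one. The comparison rule therefore applies to them.

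**Case 3: $h^4>L^Bs$.** Here a change in bias, which is linear in the perturbation, outweighs the deficit.

Take $f=f_0+t\varphi$, with $\varphi$ as in Section 4.2. Put $\gamma=\beta+2/m$, and write $\nabla^2$ for the Laplacian. In the original coordinates, the integrand of $\mathcal B_U$ in (13), apart from the cutoff, is smooth in $(U^{1/m},t)$. Its leading term is
$$-\frac{(U/V_m)^{2/m}}{2(m+2)}\,f^{-\gamma}\nabla^2f.$$
Therefore, as $t,h\to0$,
$$\mathbb E_fT'-\mathbb E_{f_0}T'=c_Nh^2t\Big(\int\varphi\,\Xi+o(1)\Big)+O(t^2+N^{-1}),$$
where $c_N\asymp1$ and $\Xi=\nabla^2(f_0^{-\gamma})-\gamma f_0^{-\gamma-1}\nabla^2f_0$.

For $\nu=\infty$, we have $\Xi=\gamma f_0^{-\gamma}(2m+(\gamma-1)|x|^2)$. For $\nu<\infty$, with $Q=\nu-2+|x|^2$, it is a nonzero multiple of
$$Q^{\nu/m}\big[m\beta Q+(2/m-1-\beta)|x|^2\big].$$
Neither is a polynomial of degree at most two. In the second case that would require $\nu=m$ and a constant bracket, but for $\nu=m$ the coefficient of $|x|^2$ in the bracket is $1/m$.

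By analyticity, we can therefore choose $\varphi$ with $\int\varphi\,\Xi<0$. For $t=ch^2$ with $c$ small, $f\in\mathcal C$ and $\Delta(f)\asymp h^4$, while the mean of $T'$ decreases by at least $c'h^4$. By Lemma 6, the standard deviations are $\lesssim s+h^2N^{-1/2}$, and hence $o(h^4)$ for large $B$. The comparison rule gives (b).

**Case 4: $s>L^Bh^4$.** We compare an alternative in $\mathcal C$ with an oscillating perturbation that no test can detect.

Take $f_e$ from (20), with
$$r=L^{b_3}h,\qquad t^2=L^{-mb_3}s.$$
These densities need not belong to $\mathcal C$. Since $N^2t^4r^m=L^{-mb_3}$, their average power is at most $\alpha+o(1)$ by (21).

Also let $f=f_0+(t/L)\varphi\in\mathcal C$, so that $\Delta(f)\asymp t^2/L^2$. For $f_e$ we have $\|\omega\|\le CtL^{-b_3}$. Choose $b_3$ large, and then $B$ large. Lemma 4 gives, uniformly in $e$,

$$\mathbb E_{f_e}T'-\mathbb E_fT'\ge ct^2. \tag{22}$$

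Thin samples from $f$ and $f_e$ down to the common sub-density $\min(f,f_e)$, and couple them so that the thinned samples coincide. Each point is deleted independently, with probability at most $Ct$. We claim that, for either sample,

$$\operatorname{Var}\big(T'-T'_{\rm thinned}\big)\lesssim(t+t^2k)/N, \tag{23}$$

where all constants in $T'$ are kept fixed.

Delete the marked points in order of their indices. Let $\xi_i$ be the change in $NT'$ at step $i$, which is zero if point $i$ is unmarked. The proof of (14) applies to these configurations, also conditionally on two of the points. Hence $\mathbb E\xi_i^2\lesssim t$.

The variable $\xi_i$ depends only on the points in a neighbourhood of $X_i$. These neighbourhoods, and their doubles, have probability at most some $p\lesssim k/N$. For $i\ne l$, condition on the positions and marks of $X_i$ and $X_l$. Both are marked with probability $O(t^2)$. Given this, their neighbourhoods overlap with probability $O(p)$.

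If the neighbourhoods are disjoint, the restrictions of any one other observation to them are never both nonempty. Their maximal correlation is therefore at most $p/(1-p)$. The maximal correlation between two vectors formed from independent pairs is the largest of the individual maximal correlations (Witsenhausen 1975). So the conditional covariance of $\xi_i$ and $\xi_l$ is $\lesssim p$ in absolute value.

On this event, the conditional mean of $\xi_i$ is a function of point $i$ alone, and similarly for $l$. It follows that $|\operatorname{Cov}(\xi_i,\xi_l)|\lesssim t^2p$. Summing over $i,l$ proves (23).

Finally, $s>L^B(k/N)^\tau\ge L^Bk/N$, so
$$(tk)^2\le sk^2=(k/N)/s\le L^{-B}.$$
The right side of (23) is thus at most $2L^{-B/2}s^2$, and the variance is $o(t^4)$ for large $B$.

By (22) and the comparison rule, $W$ is smaller for the sample from $f$ than for the sample from $f_e$, with probability tending to one uniformly in $e$. Averaging over $e$ shows that the power at $f$ is at most $\alpha+o(1)$. ∎

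## 5 The Pearson type II distribution

Now let $\eta>0$, $q=1+1/\eta$ and $\beta=-1/\eta$. The maximizer over $\mathcal K$ is
$$f_0(x)\propto(m+2\eta+2-|x|^2)_+^\eta.$$
Let $\mathcal C$ consist of those $f\in\mathcal K$ with $f\le Af_0$ for which $f^{q-1}$ is concave on a convex support. Cover the open support of $f_0$ as in Section 2.2, with $\ell(x)$ the distance to its boundary. Define $W_N^{\rm loc}$ by (8), (9) and (18).

**Theorem 12.** Let $m\le8$ and $\eta\ge6-16/m$. The test based on $W_N^{\rm loc}$ has detection boundary $N^{-8/(m+8)}$, and every sequence of level $\alpha$ tests satisfies (b) at this rate.

This includes all the Pearson distributions simulated by Cadirci *et al.* (2025).

*Proof.* The perturbations (20) give the lower bound, since $f_0^{q-1}$ is strongly concave on its support.

For the upper bound, put $\delta=N^{-8/(m+8)}$ and $\tau=(\eta+2)/(\eta+m)$. The assumption on $\eta$ says that $\tau\ge8/(m+8)$. There are $\asymp d^{1-m}$ balls with $\ell_j\asymp d$. They have $n_j\asymp Nd^{m+\eta}$, and their weights $w_j$ sum to $\asymp d^{\eta+2}\asymp(n_j/N)^\tau$. Summing over dyadic $d$ gives (12).

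Since $f\le Af_0$, we have $\Delta\asymp J\asymp\mathcal H$, and no ball is overfull. The identity (11) still holds. Because $k_j\ge L^3$, we may clip the $z_i$ to $[L^{-1},L^2]$, which keeps the summands of $F$ bounded by a power of $L$. Lemmas 2 and 4–6 then hold with the same proofs.

The function $\psi$ is now bounded above. Thus the irregular points in Step 3 contribute at most $O(\gamma)$ in mean, without use of (16). For unresolved $j$, (17) is replaced by $T_j\ge-C\hat M_j$. This suffices because $M_j+\mathcal H_j\le Cw_j$.

It remains to bound the unresolved terms from above under $f_0$. Their sample points lie within distance $\lesssim d_*=N^{-1/(m+\eta)}$ of the boundary, a region of probability $\lesssim d_*^{\eta+1}$. A small ball of radius $r$ centred in the support has content at least $cr^{m+\eta}$. With overwhelming probability, these points therefore have neighbour distances $\lesssim d_*$ and $Z\ge1/2$. Hence $f_0^{-\beta}+\zeta^\beta\lesssim d_*$, and their total contribution is $\lesssim d_*^{\eta+2}=N^{-\tau}$ with probability tending to one.

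Theorem 3 follows. Since $S^2+|R|\lesssim1/N$ with probability tending to one, Section 4.1 completes the proof. ∎

## 6 Conclusion

For the Student and Gaussian distributions with $m\le3$ and $\nu>4$, a fixed number of neighbours loses a power of $N$ in the detectable deficit. Increasing $k$ recovers only part of this loss, because the bias in the tails then masks the signal. The local choice (9) recovers all of it. For $\nu\le4$ in these dimensions, the original test is already minimax up to logarithms.

We have not determined the logarithmic factors, or the boundary for constant $k$ in the Pearson case. The results for $W_{N,k}$ assume a covariance matrix known up to scale, and those for $W_N^{\rm loc}$ assume standardized data.
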